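# A Leverage–Dimension Minimax Rate for Long-Range Forecasting in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a Wasserstein geodesic can be extrapolated from samples. A total of $M$ points is drawn during a window of length $L$, and the distribution is forecast at horizon $h=\Lambda L$, $\Lambda\ge1$. Over all geodesics on $[0,1]^d$ observed from their start, with no assumption on densities or transport maps, the minimax $W_2$-risk for $d\ge5$ is
$$\min\big\{1,\ \Lambda^{\frac{d-1}{2d}}M^{-1/d}\big\}$$
up to logarithms. In every dimension the forecastable horizon is $h/L=M^{\min(1/2,\,2/(d-1))+o(1)}$, whereas extrapolating a matching of the samples fails beyond $M^{1/d}$. With densities bounded above and below, the risk for $d\ge3$ is of order $\min\{1,(\Lambda^2/M)^{1/d}\}$, and the horizon is $L\sqrt M$ in every dimension. A single formula connects the two exponents through the age of the geodesic: above dimension five, an unobserved past improves the rate. The upper bound restricts the Brenier potential to the hyperplanes of a grid, which removes one dimension from its entropy. The lower bound hides Gaussian location problems in a thin expanding slab. A bounded acceleration $\varepsilon$ around the geodesic adds a term of order $\varepsilon h^2$.

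## 1 Introduction

A population sampled for a short time is often forecast over a long one. A few annual surveys are projected over decades, and cells measured over hours are used to predict their states days later. For a point moving on a line the cost is familiar. With $M$ noisy observations spread over a window of length $L$, the error at horizon $h\ge L$ is of order $\Lambda M^{-1/2}$, where $\Lambda=h/L$ is the *leverage*. For a distribution in dimension $d\ge3$, the worst-case $W_2$-error is at least of order $M^{-1/d}$ even when nothing moves. *How do leverage and the curse of dimension combine, and at what horizon does forecasting become impossible?*

Both effects appear in Kim's minimax theory of slowly varying Wasserstein curves [1], but in separate channels. Leverage affects the location of the distribution, and dimension affects its shape. We study their interaction in the basic case of a geodesic.

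**Two candidate answers.** For $d\ge3$ and zero acceleration, the lower bound of [1, Theorem 3 and Corollary 1] is the sum $M^{-1/d}+\Lambda M^{-1/2}$. The conditional variance bound of [1, Appendix D] is the product $\Lambda M^{-1/d}$, and the guarantee for time-weighted matching [2] has the same linear amplification. These bounds leave the forecastable horizon anywhere between $LM^{1/d}$ and $L\sqrt M$. Neither expression is the minimax rate.

**Contributions.** The main result is Theorem 2. Table 1 summarizes the rates.

- **Bounded densities.** For arbitrary observation times and $d\ge3$, the risk is the $d$-th root of the variance of scalar linear extrapolation (Theorem 1). The lower bound holds at every polynomial order.
- **All geodesics.** Let $t_n\le h$ be the age of the geodesic at the last observation. For $d\ge5$, forecasting is as hard, up to logarithms, as static estimation from $M(L/h)^2(t_n/h)^{(d-5)/2}$ samples (Theorem 2). Proposition 1 treats $t_n>h$.
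- **The forecastable horizon.** Its exponent is $1/2$ up to dimension five and $2/(d-1)$ from there on (Corollary 1).

| Class | Minimax risk | Horizon $h/L$ | Risk is sharp up to |
|---|---|---|---|
| Geodesics with bounded densities | $\Lambda^{2/d}M^{-1/d}$ | $M^{1/2}$ | constants |
| All geodesics, $t_n=h$ | $\Lambda^{2/d}M^{-1/d}$ | $M^{1/2}$ | $\log^2M$ |
| All geodesics, $t_n=L$ | $\Lambda^{(d-1)/(2d)}M^{-1/d}$ | $M^{2/(d-1)+o(1)}$ | $\log^2M$ |

*Table 1. Equispaced snapshots, $d\ge6$, zero acceleration. Risks are capped at a constant.*

**Technique.** A change of time turns a geodesic into a family of rays $X+sY$, and the target becomes the law of the velocity $Y$. We evaluate solutions of the Hamilton–Jacobi equation at the data and select the one whose values have the largest regression slope in time. The main step is to restrict the dual potential to the hyperplanes of a grid of mesh $r$. This moves every velocity by at most $\sqrt d\,r$, however singular the measures are, and leaves only $O(1/r)$ convex functions of $d-1$ variables to estimate.

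**Scope and outline.** Section 3 defines the model, and Sections 4 and 5 state the results. Appendix A proves the lemmas, Appendix B the upper bounds, and Appendix C the lower bounds.

## 2 Related work

**Forecasting distributions.** The snapshot experiment, the acceleration floor and the location leverage come from [1], whose transport packing we reuse in Theorem 1. The later version [2] attains $M^{-1/d}$ for horizons up to the length of the observation period, with bounded densities and a Lipschitz gradient velocity. It uses Hopf–Lax potentials indexed by the observation times. It also observes that density bounds force a Lipschitz bound on the velocity of a geodesic, and the second half of Lemma 1 is a version of that observation.

**Velocity and transport-map estimation.** Our criterion belongs to the family of semi-dual estimators [7] and action matching [6]. The closest statistical result is that of Yi, Balakrishnan and Mena [3]. They find minimax rates for the velocity on the observed interval, assuming bounded densities, a velocity that is at least Lipschitz, and temporal smoothness of the density. They also show that a semi-dual estimator avoids the amplification caused by dividing by a short time step. The exponent $2/d$ in Theorem 1 is implicit in their rate for Lipschitz velocities. The exponent $(d-1)/(2d)$, the dependence on age and the transition at dimension five arise outside those assumptions.

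**Geodesic extrapolation.** Gallouët, Natale and Todeschi [4] extend geodesics by a variational problem, whose stability is studied further in [5]. For two snapshots, the first at time zero, our criterion without the sieve is their dual problem after rescaling.

**Entropy of potentials.** The use of Bronshtein's theorem [11] in empirical transport appears in [9]. Hundrieser, Staudt and Munk [10] observed that conjugation transfers small covering numbers from a low-dimensional support. We create such a support by moving the target onto a grid skeleton, a device familiar from the deformation theorem [20].

**Moment matching.** Indistinguishable Gaussian mixtures with matching moments are a standard source of lower bounds [13, 14], and Gaussian deconvolution has logarithmic Wasserstein rates [15]. The new ingredient here is the anisotropic embedding of many such problems in one minimizing geodesic.

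## 3 Setup

Let $\Omega=[0,1]^d$ and $\gamma_d=\min(1/d,1/2)$. A curve $\mu_t$ is defined on $[0,T]$, where $T=t_n+h$. We observe $N$ draws at each of the times $0\le t_1\le\dots\le t_n$, all independent. Put
$$M=Nn,\qquad L=t_n-t_1>0,\qquad \Lambda=\frac hL,\qquad \Gamma=\frac h{t_n},\qquad \ell=\log(20M).$$
Any $n\ge2$ and $N\ge1$ are allowed. Except in Propositions 1 and 2 we assume $h\ge t_n$, so that $1\le\Gamma\le\Lambda$. The minimax risk over a class $\mathcal A$ is
$$\mathfrak R(\mathcal A)=\inf_{\hat\nu}\sup_{\mu_\bullet\in\mathcal A}\mathbb E\,W_2(\hat\nu,\mu_T).$$

**Definition 1 (Geodesic classes).** The class $\mathcal G(\varepsilon)$ consists of the curves $\mu_t=\mathrm{Law}(Z_t)$ with $Z_t\in\Omega$ and
$$Z_t=\Big(1-\frac tT\Big)X+\frac tT\,Y+\int_0^t(t-t')A_{t'}\,dt'.\tag{1}$$
Here $(X,Y)$ is a $W_2$-optimal coupling of two laws on $\Omega$, and $A$ is a jointly measurable process with $\mathbb E|A_t|^2\le\varepsilon^2$. Fix $0<b<1<B$. The subclass $\mathcal G_{\rm reg}(\varepsilon)$ also requires $(1-t/T)X+(t/T)Y$ to have density in $[b,B]$ on $\Omega$ for every $t$.

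Thus $\mathcal G(0)$ is the set of all constant-speed minimizing geodesics on $\Omega$.

Recall from [1] the class $\mathcal C_k(\varepsilon)$ defined by $\|\nabla_t^kv\|\le\varepsilon$. For a smooth curve, $\nabla_tv$ is the particle acceleration. So $\mathcal G(\varepsilon)$ contains each smooth member of $\mathcal C_1(\varepsilon)$ on $\Omega$ whose initial tangent geodesic stays in $\Omega$ and minimizes up to time $T$. We also use the regular family of [1],
$$\mathcal F_{r_0}=\{(\mathrm{id}+\nabla\phi)_\#\mathrm{Leb}:\ \phi\in C_c^\infty((0,1)^d),\ \|\nabla^2\phi\|_\infty\le r_0\}.$$
Implicit constants depend only on $d$, and on $b,B,r_0$ when these occur in the class.

**Two facts from convex analysis.** Let $\mathrm{Cvx}$ be the set of convex $\sqrt d$-Lipschitz functions on $\Omega$ that vanish at the origin.

**Lemma 1 (Potentials).** *Put $a=0$ for $\mathcal G(\varepsilon)$ and $a=2^{-d}b/B$ for $\mathcal G_{\rm reg}(\varepsilon)$. For each curve in the class there is $u\in\mathrm{Cvx}$ such that, almost surely, $Y$ maximizes $y\mapsto(X-aY)\cdot y-u(y)$ over $\Omega$.*

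For a convex Lipschitz function $g$ on $\mathbb R^d$, its Moreau envelopes are $g_0=g$ and
$$g_s(x)=\min_z\Big\{g(z)+\frac{|x-z|^2}{2s}\Big\}.$$
We use their standard properties. The map $(s,x)\mapsto g_s(x)$ is Lipschitz. For $s>0$ it is $C^1$, satisfies $\partial_sg_s=-\frac12|\nabla g_s|^2$, and has a $1/s$-Lipschitz spatial gradient. The operation $g\mapsto g_s$ does not increase uniform distances.

**Lemma 2 (Velocity error along a path).** *For every absolutely continuous path $U$ and almost every $s>0$,*
$$\frac d{ds}\,g_s(U(s))=\tfrac12|U'(s)|^2-\tfrac12|U'(s)-\nabla g_s(U(s))|^2.\tag{2}$$
*Fix $x,y$ and let $e(s)=|\nabla g_s(x+sy)-y|$. Then $e(s)$ is nonincreasing and $s\,e(s)$ is nondecreasing. For every convex Lipschitz $G$,*
$$\frac1s\int_0^se^2\ \le\ \mathrm{dist}(y,\partial G(x))^2+\frac{4\|g-G\|_\infty}{s}.\tag{3}$$

## 4 Bounded densities: leverage inside the curse

For a design with at least $k+1$ distinct times, define
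$$V_k^{-1}=\min\Big\{N\sum_{j=1}^nq(t_j)^2:\ \deg q\le k,\ q(T)=1\Big\}.\tag{4}$$
Then $V_k$ is the variance of scalar least-squares extrapolation of degree $k$ under unit noise. Its square root is the location leverage of [1]. With $\bar t$ the mean observation time,
$$V_1=\frac1M+\frac{(T-\bar t)^2}{N\sum_j(t_j-\bar t)^2},$$
which is of order $\Lambda^2/M$ for equispaced times.

**Theorem 1 (Design-dependent rate).**

*(a) For every design,*
$$\mathfrak R(\mathcal G_{\rm reg}(\varepsilon))\ \asymp\ \min\{1,\ \varepsilon h^2+V_1^{\gamma_d}\},$$
*except that for $d=2$ the upper bound has $(\ell V_1)^{1/2}$ in place of $V_1^{1/2}$.*

*(b) For every $k\ge0$, the minimax risk over $\mathcal F_{r_0}$-valued curves in $\mathcal C_k(0)$ is $\gtrsim\min\{1,V_k^{\gamma_d}\}$.*

For $d\ge3$ and $M^{-1}\ll V_k\ll1$, the bound $V_k^{1/d}$ is of larger order than both the shape floor $M^{-1/d}$ and the location floor $V_k^{1/2}$.

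## 5 Leverage–dimension rate over all geodesics

Without density bounds, transport maps may be discontinuous and mass may split. The following approximation covers these cases. For $1/r\in\mathbb N$ and $u\in\mathrm{Cvx}$, define
$$\Sigma_r=\{y\in\Omega:\ y_j\in r\mathbb Z\text{ for some }j\},\qquad g^u(x)=\max_{y\in\Sigma_r}\{x\cdot y-u(y)\}.$$

**Lemma 3 (Skeleton approximation).**

*(i) If $y$ maximizes $x\cdot y-u(y)$ over $\Omega$, then $\mathrm{dist}(y,\partial g^u(x))\le\sqrt d\,r$.*

*(ii) In the uniform norm on $\mathbb R^d$, the logarithm of the $\kappa$-covering number of $\{g^u:u\in\mathrm{Cvx}\}$ is $\lesssim\kappa^{-d/2}$. For $d\ge2$ it is also $\lesssim r^{-1}\kappa^{-(d-1)/2}$.*

**Theorem 2 (Leverage–dimension rate).** *Let the times be equispaced, and set*
$$r_*=\left(\frac{\Lambda^2\,\Gamma^{(d-5)_+/2}}{M}\right)^{1/\max(d,4)}.$$
*For every $d\ge1$,*
$$\mathfrak R(\mathcal G(\varepsilon))\ \lesssim\ \varepsilon h^2+r_*,$$
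*with $r_*\sqrt\ell$ in place of $r_*$ when $d\in\{4,5\}$. For every $d\ge4$,*
$$\mathfrak R(\mathcal G(\varepsilon))\ \gtrsim\ \min\{1,\varepsilon h^2\}+\ell^{-2}\min\{1,r_*\}.$$

If observation starts at time zero, then $\Gamma=\Lambda$, and $r_*=\Lambda^{(d-1)/(2d)}M^{-1/d}$ for $d\ge5$. The bounds are uniform in $n$, from two large snapshots to one draw per time.

**Corollary 1 (Forecastable horizon).** *Let the times be equispaced with $t_1=0$, let $h=LM^\alpha$ for a fixed $\alpha\ge0$, and let $M\to\infty$. Put*
$$\alpha_d=\begin{cases}1/2,&d\le5,\\ 2/(d-1),&d\ge5.\end{cases}$$
*Then $\mathfrak R(\mathcal G(0))\to0$ if $\alpha<\alpha_d$, and $\liminf\mathfrak R(\mathcal G(0))>0$ if $\alpha>\alpha_d$. In every dimension, $\mathfrak R(\mathcal G_{\rm reg}(0))\to0$ if and only if $\alpha<1/2$.*

The same arguments cover a geodesic whose age exceeds the horizon.

**Proposition 1 (Old geodesics).** *Let $d\ge6$, let the times be equispaced, and let $L\le h\le t_n$, so that $\Gamma\le1$. Up to constants, and a factor $\ell^{-2}$ in the lower bound, $\mathfrak R(\mathcal G(0))$ equals*
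$$M^{-1/d}+\min\Big\{\Gamma,\ \big(\Lambda^2\Gamma^{(d+1)/2}/M\big)^{1/d}\Big\}.$$

## 6 Discussion

Leverage acts by reducing the sample size from $M$ to $M/\Lambda^2$. Above dimension five, a young geodesic reduces it further.

**Remark 1 (Why dimension five).** The construction of Appendix C explains the threshold. During the window, the geodesic can occupy a slab of any thickness $\lambda\in[t_n/h,1]$ and expand to unit thickness by time $T$. Optimality permits independent endpoint shifts of size $\rho$ in about $\lambda^{-(d-1)/2}\rho^{-d}$ cells. Measuring one shift takes about $(\lambda\Lambda)^2$ samples. The total is $\Lambda^2\lambda^{(5-d)/2}\rho^{-d}$, so compression makes the problem harder exactly when $d>5$.

**Remark 2 (Matchings stop at $M^{1/d}$).** Consider a rule that pairs a fixed positive fraction of the observations across different times and extends each joining segment to time $T$. A pair at distance $D$ lands at least $\Lambda D$ from its later point. Under the static uniform law, the expected fraction of observations with a neighbor within $\sqrt d/\Lambda$ is $O(M\Lambda^{-d})$. For $\Lambda\gg M^{1/d}$, almost all extrapolated points therefore leave $\Omega$. Their empirical law is inconsistent, with or without projection onto $\Omega$.

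**Remark 3 (Minimality is needed).** For $d\ge2$, zero acceleration alone gives no polynomial rate. In the construction of Proposition 2, take $\lambda=1$ and $\rho=1/6$, and shrink the first $d-1$ entries of both diagonal matrices until there are at least $M$ cells. Each cell then moves on its own line. For $t<T$ the velocity is a smooth gradient near the support, so the curve lies in $\mathcal C_1(0)$, although it need not minimize. The testing argument is unchanged and gives risk $\gtrsim\ell^{-2}$. Random-coefficient regression with a bounded design is known to be ill-posed in a similar way [19].

**Limitations and outlook.** The logarithmic factors are not determined. For $d\le3$ we determine the horizon exponent over $\mathcal G(0)$ but not the rate. For $\varepsilon>0$ the upper bounds use the tangent geodesic of Definition 1, and for $k\ge2$ we prove only a lower bound. The forecaster does not need to know $\varepsilon$, but it searches an exponentially large net. An efficient version remains to be found.

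## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** By optimality and Rockafellar's theorem, there is a convex $\psi$ with $Y\in\partial\psi(X)$ almost surely. Put $u(y)=\sup_{x\in\Omega}\{x\cdot y-\psi(x)\}$. All subgradients of $u$ lie in $\Omega$, and $X\in\partial u(Y)$. Subtracting $u(0)$ proves the case $a=0$.

For the regular class, let $P(z)=\nabla u_1(2z)$, where $u_1$ is the Moreau envelope. If $x\in\partial u(y)$, then $x=P((x+y)/2)$. The derivative $DP$ is symmetric with eigenvalues in $[0,2]$ almost everywhere. For compact $K\subset\Omega$, the density bounds and the area formula give
$$b|K|\le\mathbb P\big(\tfrac{X+Y}2\in K\big)\le\mathbb P(X\in P(K))\le B\int_K\det DP.$$
Hence $\det DP\ge b/B$, and $DP\succeq2a\,\mathrm{Id}$ almost everywhere in $\Omega$.

For almost every pair $z,z'\in\Omega$, integration along the segment gives $P(z)-P(z')=H(z-z')$, with $H$ symmetric and $2a\,\mathrm{Id}\preceq H\preceq2\,\mathrm{Id}$. Such a matrix satisfies $H(2\,\mathrm{Id}-H)\succeq a(2\,\mathrm{Id}-H)^2$. By continuity of $P$,
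$$(x-x')\cdot(y-y')\ge a|y-y'|^2\qquad\text{for all }y,y'\in\Omega,\ x\in\partial u(y),\ x'\in\partial u(y').$$
So $u-u(0)-\frac a2|\cdot|^2$ is convex on $\Omega$, with subgradient $x-ay\in[-1,1]^d$ at $y$. It is the required function. ∎

**Proof of Lemma 2.** Identity (2) follows from the chain rule and the Hamilton–Jacobi equation.

Put $\tilde g(z)=g(z)-y\cdot z$. Expanding the square gives $g_s(x+sy)=\tilde g_s(x)+x\cdot y+s|y|^2/2$. Hence $e(s)=|\nabla\tilde g_s(x)|$ and $\partial_s\tilde g_s(x)=-e(s)^2/2$.

The function $\tilde g_s(x)$ is convex in $s$, as a partial minimum of a jointly convex function. So $e$ is nonincreasing. It is concave in $1/s$, as a minimum of affine functions of $1/s$, and its derivative in that variable is $s^2e(s)^2/2$. So $s\,e(s)$ is nondecreasing.

Finally, if $y'\in\partial G(x)$, then $\tilde G_s(x)\ge\tilde G(x)-s|y'-y|^2/2$. Therefore
$$\int_0^se^2=2\big(\tilde g(x)-\tilde g_s(x)\big)\le s|y'-y|^2+4\|g-G\|_\infty.\qquad∎$$

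**Proof of Lemma 3.** (i) Let $y''$ maximize the concave function $z\mapsto x\cdot z-u(z)$ over $\Sigma_r$. Choose a closed grid cube containing $y$. Its interior misses $\Sigma_r$, so the segment $[y,y'']$ meets its boundary at some $y'\in\Sigma_r$. By concavity and the maximality of $y$, the value at $y'$ is at least the value at $y''$. Thus $y'$ also maximizes over $\Sigma_r$. It follows that $y'\in\partial g^u(x)$, and $|y-y'|\le\sqrt d\,r$.

(ii) By Bronshtein's theorem [11], uniformly bounded and uniformly Lipschitz convex functions on $[0,1]^p$, $p\ge1$, have uniform log-covering numbers $O(\kappa^{-p/2})$. Moreover $\|g^u-g^{u'}\|_\infty\le\sup_{\Sigma_r}|u-u'|$. Apply the theorem on $\Omega$ for the first bound. For the second, apply it on each of the $d(1+1/r)$ hyperplane sections that make up $\Sigma_r$. ∎

## Appendix B. The skeleton forecaster: upper bounds

We treat two cases together, with $a$ as in Lemma 1. The *general case* is $\mathcal G(\varepsilon)$ with equispaced times. The *regular case* is $\mathcal G_{\rm reg}(\varepsilon)$ with arbitrary times.

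### B.1 Construction

*Step 1 (ray coordinates).* Set
$$s=a+\frac t{T-t},\qquad U(s)=\frac T{T-t}\,Z_t.$$
Index the draws by $i=1,\dots,M$. After rescaling they are $U_i(s_i)$, where the $U_i$ are independent copies of $U$ and $s_i\in[a,a+1]$. Let $\bar s$ be the mean of the $s_i$, and put $w_i=s_i-\bar s$ and $S^2=\sum_iw_i^2$. Draws with $w_i=0$ are discarded.

*Step 2 (sieve).* For a mesh $r$ chosen below, let $\mathcal N\subset\{g^u:u\in\mathrm{Cvx}\}$ be a uniform $\bar sr^2$-net of minimal size.

*Step 3 (largest slope).* Choose
$$\hat g\in\arg\max_{g\in\mathcal N}\ \sum_iw_i\,g_{s_i}(U_i(s_i)).$$

*Step 4 (forecast).* Let $I=\{i:w_i>0\}$ in the general case and $I=\{i:w_i\ne0\}$ in the regular case. Output
$$\hat\nu=\sum_{i\in I}p_i\,\delta_{\hat Y_i},\qquad \hat Y_i=\nabla\hat g_{s_i}(U_i(s_i))\in\Omega,\qquad p_i=\frac{w_i^2}{\sum_{j\in I}w_j^2}.$$

**Properties of the design.** On the window, $ds/dt\in[1/T,4/T]$. Writing variances as sums of squared pairwise differences gives
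$$S^2\asymp T^{-2}N\sum_j(t_j-\bar t)^2\asymp1/V_1.$$
The range of the $s_i$ is
$$\tau=\frac{LT}{h(h+L)}\in[1/\Lambda,\,2/\Lambda].\tag{5}$$
In the general case, $S^2\asymp M\tau^2$ and $1/(4\Gamma)\le\bar s\le1/\Gamma$. Also $\sum_Iw_i=\frac12\sum_i|w_i|\ge S^2/(2\tau)$, so the Cauchy–Schwarz inequality gives $\sum_Iw_i^2\gtrsim S^2$. In both cases, therefore,
$$p_i\lesssim w_i^2/S^2\le S^{-2}.\tag{6}$$

### B.2 Error decomposition

Let $D_t$ be the integral in (1). Then
$$U(s)=U^0(s)+E(s),\qquad U^0(s)=X-aY+sY,\qquad E(s)=\frac{T}{T-t}D_t.$$
We have $E(a)=0$ and $E'(s)=D_t+(T-t)\dot D_t$. Since $T\le2h$, the quantity $\eta(s)=|E'(s)|+|E(s)|/s$ satisfies $\mathbb E\,\eta(s)^2\lesssim\varepsilon^2h^4$ for positive $s\in[a,a+1]$.

For $g\in\mathcal N$, put $e_i^g(s)=|\nabla g_s(U_i^0(s))-Y_i|$. As $\nabla g_s$ is $1/s$-Lipschitz,
$$\Big|\,|U_i'(s)-\nabla g_s(U_i(s))|-e_i^g(s)\Big|\le\eta_i(s).\tag{7}$$
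Write $\langle f\rangle_i$ for the root mean square of $f$ on the interval with endpoints $\bar s$ and $s_i$.

**Approximation.** Take $u$ from Lemma 1, and $g^\circ\in\mathcal N$ within $\bar sr^2$ of $g^u$. By Lemma 3(i) and (3), the mean of $(e_i^{g^\circ})^2$ on $[0,\bar s]$ is at most $(d+4)r^2$. This function is nonincreasing, so
$$\langle e_i^{g^\circ}\rangle_i\lesssim r,\qquad e_i^{g^\circ}(\bar s)\lesssim r.\tag{8}$$

**Basic inequality.** Integrating (2) from $\bar s$ to $s_i$ gives
$$\sum_iw_ig_{s_i}(U_i(s_i))=\sum_iw_ig_{\bar s}(U_i(\bar s))+\frac12\sum_iw_i^2\Big(\langle|U_i'|\rangle_i^2-\big\langle|U_i'-\nabla g_s(U_i)|\big\rangle_i^2\Big).$$
Define
$$\mathcal E^2=S^{-2}\sum_iw_i^2\langle e_i^{\hat g}\rangle_i^2,\qquad \bar\eta^2=S^{-2}\sum_iw_i^2\langle\eta_i\rangle_i^2,\qquad \xi=S^{-2}\sum_iw_i\,\delta_{U_i(\bar s)},$$
and let $f_g=g_{\bar s}-g^\circ_{\bar s}$. Comparing the criterion at $\hat g$ and at $g^\circ$, and using (7) and (8), we obtain
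$$\mathcal E^2\lesssim r^2+\bar\eta^2+|\xi(f_{\hat g})|,\qquad \mathbb E\,\bar\eta^2\lesssim\varepsilon^2h^4.\tag{9}$$
The points $U_i(\bar s)$ are independent and identically distributed, and $\sum_iw_i=0$. So for each fixed bounded $f$, the variable $\xi(f)$ is centered. By Hoeffding's inequality it is sub-Gaussian with parameter $\|f\|_\infty/S$.

**From velocities to the forecast.** With $s_i^+=\max(s_i,\bar s)$, the two monotonicity statements of Lemma 2 give
$$e_i^g(s)\le\frac{s_i^+}{s}\,e_i^g(s_i^+)\le\frac{s_i^+}{s}\,\langle e_i^g\rangle_i\qquad(0<s\le s_i^+).\tag{10}$$
For $i\in I$ we have $s_i^+\lesssim s_i$, and hence $|\hat Y_i-Y_i|\lesssim\langle e_i^{\hat g}\rangle_i+\eta_i(s_i)$. Also $W_2(\mathrm{Law}(Y),\mu_T)\le\varepsilon T^2/2$. With (6), this yields
$$\mathbb E\,W_2(\hat\nu,\mu_T)\lesssim\mathbb E\,\mathcal E+\varepsilon h^2+\mathbb E\,W_2\Big(\sum_Ip_i\delta_{Y_i},\mathrm{Law}(Y)\Big).\tag{11}$$

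**The sampling term.** Let $m=\lfloor1/\max_ip_i\rfloor$, so that $S^2\lesssim m\le M$. The vector $mp$ lies in $\{x\in[0,1]^I:\sum x_i=m\}$, whose vertices are the indicators of $m$-subsets. By convexity of $W_2^2$, the weighted empirical measure has mean squared error at most that of an ordinary empirical measure $\nu_m$ of $m$ points.

For any law $\nu$ on a cube of bounded size, Fournier and Guillin [12] give
$$\mathbb E\,W_2^2(\nu_m,\nu)\lesssim m^{-2/\max(d,4)},\tag{12}$$
with an extra factor $\log(1+m)$ when $d=4$. If $\nu$ has a density bounded above and below on the cube, then [8]
$$\mathbb E\,W_2^2(\nu_m,\nu)\lesssim m^{-2\gamma_d},\tag{13}$$
with an extra factor $\log(1+m)$ when $d=2$.

### B.3 Upper bound in Theorem 2

The risk is at most $\sqrt d$, so assume $r_*\le1$. Take $r=1/\lceil1/r_*\rceil$ and $\kappa_0=\bar sr^2$. Since $\Gamma\le\Lambda\le\sqrt M$, we have $\log(e/\kappa_0)\lesssim\ell$.

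Let $H(\kappa)$ be the smaller of the applicable bounds in Lemma 3(ii). The set $\mathcal N$ has diameter at most $2d$ and log-covering numbers $\lesssim H(\max(\kappa,\kappa_0))$. Dudley's inequality [18] gives
$$\mathbb E\max_{g\in\mathcal N}|\xi(f_g)|\lesssim\frac1S\int_0^{2d}\sqrt{H(\max(\kappa,\kappa_0))}\,d\kappa\lesssim\frac1S\times\begin{cases}1,&d\le3,\\ \ell,&d=4,\\ r^{-1/2}\ell,&d=5,\\ r^{-1/2}\kappa_0^{(5-d)/4},&d\ge6.\end{cases}$$
Recall that $S^2\asymp M/\Lambda^2$ and $\bar s\asymp1/\Gamma$. For $d\ge6$ the right side is of order
$$r^2\left(\frac{\Lambda^2\Gamma^{(d-5)/2}}{M\,r^d}\right)^{1/2}\asymp r^2.$$
It is likewise $\lesssim r^2$ for $d\le3$, and $\lesssim\ell r^2$ for $d\in\{4,5\}$. Insert this in (9). Since $m^{-1/\max(d,4)}\lesssim r_*$, the claim follows from (11) and (12). ∎

### B.4 Upper bound in Theorem 1(a)

We may assume $S\ge1$. Take $r=1/\lceil S^{2/d}\rceil$. Since $\bar s\ge a>0$, Lemma 3(ii) gives $\log|\mathcal N|\lesssim r^{-d}$, and each $\nabla f_g$ is bounded and $O(1)$-Lipschitz.

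The measure $\xi$ is supported in the cube $Q=(1+\bar s-a)\Omega$ and annihilates constants. Subtract from $f_g$ its mean on $Q$. Then apply Stein's extension operator, which is bounded on both $H^1$ and $W^{2,\infty}$ [17, Chapter VI]. By the Poincaré inequality, the resulting function $F_g$ on $\mathbb R^d$ satisfies
$$\xi(F_g)=\xi(f_g),\qquad\|F_g\|_{W^{2,\infty}}\lesssim1,\qquad\|F_g\|_{H^1}\lesssim\|\nabla f_g\|_{L^2(Q)}.$$

Let $\varphi_r$ be the $N(0,r^2\mathrm{Id})$ density, and set
$$\Xi_1=\|\xi*\varphi_r\|_{H^{-1}},\qquad\Xi_2=\max_{g\in\mathcal N}|\xi(F_g-F_g*\varphi_r)|.$$
Then $|\xi(f_g)|\lesssim\Xi_1\|\nabla f_g\|_{L^2(Q)}+\Xi_2$. Since $\|F_g-F_g*\varphi_r\|_\infty\lesssim r^2$, the sub-Gaussian maximal inequality gives
$$\mathbb E\,\Xi_2\lesssim r^{2-d/2}/S\lesssim r^2.$$
At each frequency, the Fourier transform of $\xi$ has second moment at most $S^{-2}$. Hence
$$\mathbb E\,\Xi_1^2\lesssim S^{-2}\int_{\mathbb R^d}\frac{e^{-r^2|\omega|^2}}{1+|\omega|^2}\,d\omega\lesssim S^{-4\gamma_d},$$
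with an extra factor $\ell$ when $d=2$.

The law of $U^0(\bar s)$ has a density bounded above and below on $Q$. Let $\mathcal W$ be its $W_2$-distance from $\sum_ip_i\delta_{U_i^0(\bar s)}$. The Lipschitz bound on $\nabla f_{\hat g}$, followed by (8) and by (10) at $s=\bar s$, gives
$$\|\nabla f_{\hat g}\|_{L^2(Q)}\lesssim\Big(\sum_ip_i|\nabla f_{\hat g}(U_i^0(\bar s))|^2\Big)^{1/2}+\mathcal W\lesssim\mathcal E+r+\mathcal W.$$
Now (9) reads $\mathcal E^2\lesssim r^2+\bar\eta^2+\Xi_2+\Xi_1(\mathcal E+r+\mathcal W)$, and therefore
$$\mathcal E\lesssim r+\bar\eta+\Xi_2^{1/2}+\Xi_1+\mathcal W.$$
Take expectations, and apply (13) to $\mathcal W$ and to the last term of (11). Since $r\le S^{-2\gamma_d}\asymp V_1^{\gamma_d}$, the bound follows. ∎

## Appendix C. The window experiment: lower bounds

### C.1 Lower bounds in Theorem 1

**A bounded extremal polynomial.** Write a minimizer in (4) as
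$$q(t)=\prod_{l=1}^k\big(1-z_l(T-t)\big),\qquad z_l\in\mathbb C.$$
We have $|1-z(T-t_j)|=(T-t_j)\,|z-(T-t_j)^{-1}|$, and every $(T-t_j)^{-1}$ lies in $[1/T,1/h]$. Projecting each $z_l$ onto this interval therefore increases no $|q(t_j)|$. Since $T\le2h$, the resulting minimizer satisfies $|q|\le1$ on $[0,T]$.

**The packing.** Fix a nonzero $\Phi\in C_c^\infty((0,1)^d)$ with $\|\nabla^2\Phi\|_\infty\le1/2$, and sufficiently small in terms of $d,b,B,r_0$. For $c\in\{0,\dots,m-1\}^d$, let $\Phi_c(x)=m^{-2}\Phi(mx-c)$. For signs $\sigma_c$ and an amplitude $\theta\in(0,1]$, put
$$\mu_t^\sigma=\Big(\mathrm{id}+\theta q(t)\sum_c\sigma_c\nabla\Phi_c\Big)_\#\mathrm{Leb}.$$
These maps are diffeomorphisms that preserve each cell. The measures lie in $\mathcal F_{r_0}$ and have densities in $[b,B]$.

The map between two times has Jacobian $(\mathrm{Id}+q(t')H)(\mathrm{Id}+q(t)H)^{-1}$, with $H$ symmetric and $\|H\|\le1/2$. This matrix is symmetric and positive definite, so the map is optimal. The curve is thus a geodesic reparametrized by $q$. It lies in $\mathcal C_k(0)$ because $q^{(k+1)}=0$, and in $\mathcal G_{\rm reg}(0)$ when $k\le1$.

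**Information and separation.** On cell $c$, the density depends on $\sigma$ only through $\sigma_c$ and equals $1+O(\theta|q(t)|)$. Two experiments that differ in one sign therefore have Kullback–Leibler divergence
$$\lesssim\theta^2m^{-d}N\sum_jq(t_j)^2=\theta^2m^{-d}/V_k.\tag{14}$$
Moreover,
$$\int\Phi_c\,d\mu_T^\sigma=m^{-d-2}\int\Phi\big(x+\sigma_c\theta\nabla\Phi(x)\big)\,dx.$$
By Taylor's formula, the two possible values differ by at least $\theta m^{-d-2}\int|\nabla\Phi|^2$. Every signed sum of the $\Phi_c$ is $O(1/m)$-Lipschitz, so
$$W_2(\hat\nu,\mu_T^\sigma)\gtrsim m\sum_c\Big|\int\Phi_c\,d(\hat\nu-\mu_T^\sigma)\Big|.$$
Assouad's lemma [16] gives risk $\gtrsim\theta/m$ whenever (14) is bounded. For $d\ge2$, take $\theta=1$ and $m=\lceil V_k^{-1/d}\rceil$. For $d=1$, take $m=1$ and $\theta=\min(1,V_k^{1/2})$. This proves (b) and the statistical part of (a).

**Acceleration.** Let $X=Y$ be uniform, and set
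$$Z_t=X\pm\theta h^{-2}(t-t_n)_+^2\,\nabla\Phi(X),$$
where $\theta$ is a small constant times $\min(1,\varepsilon h^2)$. Both curves lie in $\mathcal G_{\rm reg}(\varepsilon)$ and generate the same data. Their endpoints are $\gtrsim\theta$ apart by the computation above. This proves the acceleration term in Theorems 1 and 2. ∎

### C.2 Location problems in an expanding slab

The next proposition holds for every design and every $h>0$. Let $\tau=LT/(h(h+L))$ as in (5).

**Proposition 2 (Slab construction).** *Let $\lambda\ge1/\Gamma$, let $0<\rho\le1/(6\max(1,\lambda))$, and let $J\ge1$ be an integer. Put*
$$K=\frac{(12\rho)^{-d}\lambda^{-(d-1)/2}}{\max(1,\lambda)},\qquad\Theta=\frac{3\ell\tau^2}{J\lambda^2}\Big(\frac MK+\ell\Big).$$
*If $M\Theta^{J/2}\le1/4$, then $\mathfrak R(\mathcal G(0))\ge\rho/(4J)$. In particular,*
$$\tau\le2\lambda\quad\text{and}\quad M\tau^2\le4K\lambda^2\qquad\Longrightarrow\qquad\mathfrak R(\mathcal G(0))\gtrsim\rho/\ell^2.\tag{15}$$

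**Proof.** *Step 1 (the geodesics).* Let
$$D_X=\rho\,\mathrm{diag}(\sqrt\lambda,\dots,\sqrt\lambda,\lambda),\qquad D_Y=\rho\,\mathrm{diag}(\sqrt\lambda,\dots,\sqrt\lambda,1).$$
Call $c\in\mathbb Z^d$ a cell if both matrices map $6c+[0,6]^d$ into $\Omega$. There are at least $K$ cells. Give each a parameter $\theta_c\in\{0,1/J,\dots,1\}$.

Let $\mathbf c$ be a uniformly chosen cell. Let $\zeta$ be an independent $N(0,1/(2\ell))$ variable clipped to $[-1,1]$. With $\mathbf e$ the last coordinate vector, define
$$\tilde X=6\mathbf c+\Big(2+\zeta-\frac{\theta_{\mathbf c}}{\lambda\Gamma}\Big)\mathbf e,\qquad\tilde Y=6\mathbf c+\theta_{\mathbf c}\,\mathbf e,\qquad X=D_X\tilde X,\qquad Y=D_Y\tilde Y.$$
The coefficient of $\mathbf e$ in $\tilde X$ lies in $[0,3]$, so $X,Y\in\Omega$.

We have $|\tilde X-\tilde Y|\le3$, while every other atom of $\mathrm{Law}(\tilde Y)$ is at distance at least $3$ from $\tilde X$. So $(\tilde X,\tilde Y)$ is an optimal coupling, which means that it maximizes the expected inner product. Since $(D_Xx)\cdot(D_Yy)=\lambda\rho^2\,x\cdot y$, the coupling $(X,Y)$ is optimal too. Every choice of $(\theta_c)$ therefore defines a curve in $\mathcal G(0)$.

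*Step 2 (two priors).* Let the integers $j_c=J\theta_c$ be independent $\mathrm{Binomial}(J,1/2)$ variables. Condition them all to be even under the first prior, and all to be odd under the second. The functional
$$F(\nu)=\int\mathrm{dist}\Big(y_d,\frac{2\rho}J\mathbb Z\Big)\,d\nu(y)$$
is $1$-Lipschitz for $W_2$. Since $Y_d=(\rho/J)(6J\mathbf c_d+j_{\mathbf c})$, we have $F(\mu_T)=0$ under the first prior and $F(\mu_T)=\rho/J$ under the second.

The two Bayes risks of any forecaster thus sum to at least $(\rho/J)(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two marginal laws of the data. It suffices to show $\mathrm{TV}\le1/2$.

*Step 3 (reduction to Gaussian locations).* Reveal the cell label $\mathbf c_i$ of every draw, which can only increase $\mathrm{TV}$. A draw at time $t$ is equivalent to $X+sY$ with $s=t/(T-t)$. Given its label, draw $i$ is therefore equivalent to
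$$\zeta_i+\frac{s_i-1/\Gamma}{\lambda}\,\theta_{\mathbf c_i},\qquad|s_i-1/\Gamma|\le\tau.$$
Removing the clipping changes each of the two laws by at most $2Me^{-\ell}=1/10$ in total variation.

A binomial variable is at least $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. Apply this, with $x=6M/K+2\ell$, to the number of other draws that share the label of a given draw. A union bound over the $M$ draws shows that, with probability at least $19/20$, every cell count satisfies $n_c\le6(M/K+\ell)$.

*Step 4 (one cell).* The labels have the same law under both priors, and given the labels the cells are independent. In an occupied cell, a sufficient statistic for $j_c$ has law $N(\delta_cj_c,1)$, where
$$\delta_c^2\le\frac{2\ell n_c\tau^2}{J^2\lambda^2}.$$
With $\varphi$ the standard normal density, the two mixture densities differ by
$$2^{1-J}\sum_{j=0}^J(-1)^j\binom Jj\varphi(x-j\delta_c).$$
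The sum is a $J$-th finite difference, so its $L^1$ norm is at most $\delta_c^J\|\varphi^{(J)}\|_1$. The $J$-th Hermite polynomial has Gaussian second moment $J!$, which gives $\|\varphi^{(J)}\|_1\le\sqrt{J!}$. On the event of Step 3, the total variation distance in this cell is therefore at most
$$(\delta_c/2)^J\sqrt{J!}\le(J\delta_c^2/4)^{J/2}\le\Theta^{J/2}.$$
At most $M$ cells are occupied. Hence
$$\mathrm{TV}\le\frac2{10}+\frac1{20}+M\Theta^{J/2}\le\frac12.$$

Finally, the hypotheses of (15) give $\Theta\le24\ell^2/J$, so $J=\lceil72\ell^2\rceil$ is admissible. ∎

### C.3 Conclusion

**Lower bound in Theorem 2.** Take $\lambda=1/\Gamma$ if $d\ge5$ and $\lambda=1$ if $d=4$, and let $\rho=\min(1,r_*)/12$. Then $\tau\le2/\Lambda\le2\lambda$ and $K\ge\lambda^{-(d-1)/2}r_*^{-d}$. Consequently
$$\frac{M\tau^2}{K\lambda^2}\le\frac{4M\,r_*^d\,\lambda^{(d-5)/2}}{\Lambda^2}=4.$$
So (15) applies. The acceleration term was proved in Appendix C.1. ∎

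**Proof of Corollary 1.** Here $\Gamma=\Lambda=M^\alpha$. Convergence for $\alpha<\alpha_d$ follows from Theorem 2. Theorem 1 gives the statement about $\mathcal G_{\rm reg}(0)$, and shows that both risks stay bounded away from zero when $\alpha\ge1/2$.

It remains to treat $d\ge6$ and $\alpha>\alpha_d$. Apply Proposition 2 with $\lambda=M^{-\alpha_d}$ and $\rho=1/12$. Then $K=M$ and $\Theta\le24\ell^2M^{-2(\alpha-\alpha_d)}$. For any fixed integer $J>1/(\alpha-\alpha_d)$ we have $M\Theta^{J/2}\to0$. The risk is therefore eventually at least $1/(48J)$. ∎

**Proof of Proposition 1.** A restriction of a geodesic is a geodesic, so the risk is nonincreasing in $t_n$ when $L,h,n,N$ are fixed. The range $h\le t_n\le3h$ thus follows from the upper bound of Theorem 2 at $t_n=h$ and the lower bound below at $t_n=3h$. Assume $t_n\ge3h$.

*Upper bound.* Reverse time. The window becomes $[h,h+L]$, followed by a period of length $t_n-L\ge h+L$. Appendix B applies with $\Lambda'\asymp\Lambda/\Gamma$ and $\Gamma'\asymp1/\Gamma$. Let $r_*'$ be the corresponding rate, and use the mesh $r=1$ if $r_*'>1$.

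The target is now $\mathrm{Law}(X)$. Output $\sum_Ip_i\delta_{\hat X_i}$ with $\hat X_i=U_i(s_i)-s_i\hat Y_i$. Then $|\hat X_i-X_i|=s_i|\hat Y_i-Y_i|$, with $s_i\le3\Gamma$ and $|\hat Y_i-Y_i|\le\sqrt d$. By (6), $p_i\lesssim1/M$. Appendices B.2 and B.3 bound the risk by a constant times
$$M^{-1/d}+\Gamma\min(1,r_*'),\qquad\text{where}\quad\Gamma r_*'\asymp\big(\Lambda^2\Gamma^{(d+1)/2}/M\big)^{1/d}.$$

*Lower bound.* Appendix C.1 with $q\equiv1$ gives the term $M^{-1/d}$. For the other term, use Proposition 2 with
$$\lambda=1/\Gamma,\qquad\rho=\tfrac1{12}\min\Big\{\Gamma,\ \big(\Lambda^2\Gamma^{(d+1)/2}/M\big)^{1/d}\Big\}.$$
Then $K\ge M/\Lambda^2$ and $\tau/\lambda=LT/((h+L)t_n)\le2/\Lambda$. Both hypotheses of (15) hold. ∎
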